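# A SHORT PROOF OF STABILITY IN QUASICONVEX SEMI-INFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dugošija proved that a parametric semi-infinite problem in $E^n$ with continuous quasiconvex data is stable at a parameter where the optimal set is nonempty and bounded and the feasible sets converge. We give a one-paragraph proof from the definitions, in which one sequence of level sets yields both the existence and the convergence of optimal solutions. The same argument gives a necessary and sufficient condition for stability of such problems. We also shorten the proof that the feasible sets converge when the index set is compact and the constraints are strictly quasiconvex and satisfy Slater's condition.

*Key words and phrases:* Semi-infinite optimization, quasiconvexity, stability, level sets

## 1. INTRODUCTION

We study the family of problems

$$(P_\theta):\qquad \inf f(x,\theta)\quad\text{subject to}\quad g_t(x,\theta)\le 0,\quad t\in T,$$

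under the standing assumptions of Dugošija [1]:

(A1) $x$ ranges over the Euclidean space $E^n$, $\theta$ over a metric space $\Theta$, and $t$ over a compact topological space $T$;

(A2) $f$ is continuous in $(x,\theta)$, and $g_t(x,\theta)$ is continuous in $(x,\theta,t)$;

(A3) all the functions $f(\cdot,\theta)$ and $g_t(\cdot,\theta)$ are quasiconvex, that is, their lower level sets are convex.

As in [1], a function $h$ is called *strictly quasiconvex* if $h(x)<h(y)$ forces $h<h(y)$ on the open segment between $x$ and $y$.

Write $X(\theta)$ for the feasible set of $(P_\theta)$ and $S(\theta)$ for its optimal set. In the terminology of Eremin and Astafiev [2], the problem is *stable at* $\theta_0$ if

(a) $S(\theta)\ne\varnothing$ throughout a neighbourhood of $\theta_0$;

(b) whenever $\theta_k\to\theta_0$ in that neighbourhood and $s_k\in S(\theta_k)$, the sequence $(s_k)$ is bounded and all its accumulation points belong to $S(\theta_0)$.

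For sets $C_k\subset E^n$, let $\liminf C_k$ consist of the limits of sequences of points $y_k\in C_k$, defined for all large $k$. Let $\limsup C_k$ consist of the limits of such points taken along subsequences of indices. We write $X(\theta)\to X(\theta_0)$ if both limits of $(X(\theta_k))$ equal $X(\theta_0)$ for every sequence $\theta_k\to\theta_0$.

Our aim is a simpler proof of the main result of [1], which is Theorem 1 below. Theorem 2 is its companion from the same paper, and Theorem 3 is a by-product of the proof. No result of the cited works is used.

## 2. CONDITIONS FOR STABILITY

**THEOREM 1** ([1, Th. 1]). *Assume* (A1)–(A3) *and*

(i) *$S(\theta_0)$ is nonempty and bounded;*

(ii) *$X(\theta)\to X(\theta_0)$ as $\theta\to\theta_0$.*

*Then $(P_\theta)$ is stable at $\theta_0$.*

**PROOF.** Let $\theta_k\to\theta_0$. Take an open ball $B\supset S(\theta_0)$, a point $x_0\in S(\theta_0)$ and, by (ii), points $x_k\in X(\theta_k)$ with $x_k\to x_0$. The set

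$$L_k=\{y\mid f(y,\theta_k)\le f(x_k,\theta_k),\ \ g_t(y,\theta_k)\le0\ \text{ for all } t\in T\}$$

is closed and convex. Passing to the limit in its inequalities shows that every point of $\limsup L_k$ is feasible for $(P_{\theta_0})$ and no worse than $x_0$, so

$$\limsup L_k\subset S(\theta_0). \tag{1}$$

Hence, for large $k$, the set $L_k$ misses the sphere $\partial B$, which is compact and disjoint from $S(\theta_0)$. Being convex and containing $x_k\in B$, it then lies in $B$. So $L_k$ is compact, and $f(\cdot,\theta_k)$ attains a minimum on it. Feasible points outside $L_k$ are worse than $x_k$, and therefore

$$\varnothing\ne S(\theta_k)\subset L_k\subset B\qquad\text{for all large }k. \tag{2}$$

Since the sequence $\theta_k\to\theta_0$ was arbitrary and $\Theta$ is metric, (2) gives (a). Together, (1) and (2) give (b). ∎

Condition (ii) can be verified from the constraints at $\theta_0$ alone.

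**THEOREM 2** ([1, Th. 2]). *Assume* (A1)–(A3) *and*

(i) *every $g_t(\cdot,\theta_0)$ is strictly quasiconvex;*

(ii) *some $\bar x$ satisfies $g_t(\bar x,\theta_0)<0$ for all $t\in T$.*

*Then $X(\theta)\to X(\theta_0)$ as $\theta\to\theta_0$.*

**PROOF.** Let $\theta_k\to\theta_0$. Continuity gives $\limsup X(\theta_k)\subset X(\theta_0)$. Now take $x\in X(\theta_0)$ and $z=x+\lambda(\bar x-x)$ with $0<\lambda<1$. For each $t$ we have $g_t(z,\theta_0)<0$: by quasiconvexity if $g_t(x,\theta_0)<0$, and by strict quasiconvexity if $g_t(x,\theta_0)=0$. The open set $\{(\theta,t)\mid g_t(z,\theta)<0\}$ thus contains $\{\theta_0\}\times T$. As $T$ is compact, it contains $N\times T$ for a neighbourhood $N$ of $\theta_0$. Hence $z\in X(\theta_k)$ for large $k$, and

$$\limsup_{k\to\infty}\operatorname{dist}(x,X(\theta_k))\le\lambda\|\bar x-x\|.$$

Letting $\lambda\to0$ shows that $x\in\liminf X(\theta_k)$. ∎

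The proof of Theorem 1 needs only one feasible point near $S(\theta_0)$ for each nearby parameter. This weaker requirement is also necessary. Put

$$\delta(\theta)=\inf\{\|x-s\|\mid x\in X(\theta),\ s\in S(\theta_0)\},\qquad \inf\varnothing=+\infty.$$

**THEOREM 3.** *Under* (A1)–(A3), *the problem $(P_\theta)$ is stable at $\theta_0$ if and only if $S(\theta_0)$ is nonempty and bounded and $\delta(\theta)\to0$ as $\theta\to\theta_0$.*

**PROOF.** Suppose the conditions hold, and let $\theta_k\to\theta_0$. Choose $x_k\in X(\theta_k)$, for large $k$, with $\operatorname{dist}(x_k,S(\theta_0))\to0$. The set $S(\theta_0)$ is closed and bounded, so every subsequence of $(x_k)$ has a further subsequence converging to a point of $S(\theta_0)$. Consequently $x_k$ eventually lies in any given open ball $B\supset S(\theta_0)$, and $f(x_k,\theta_k)$ tends to the optimal value of $(P_{\theta_0})$. Apart from feasibility, the proof of Theorem 1 uses only these two properties of $(x_k)$, so it gives stability.

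Conversely, let the problem be stable at $\theta_0$. Then $S(\theta_0)$ is nonempty by (a), and bounded by (b) applied with $\theta_k\equiv\theta_0$. If $\theta_k\to\theta_0$, choose $s_k\in S(\theta_k)$ for large $k$. By (b), $\delta(\theta_k)\le\operatorname{dist}(s_k,S(\theta_0))\to0$. ∎

In the following examples $\Theta=R$ and $\theta_0=0$. The first separates Theorem 3 from Theorem 1. The other two show what happens without either geometric fact used in the proof, namely convexity of $L_k$ and compactness of the sphere.

**EXAMPLE 1.** Minimize $x\in R$ subject to $-x\le0$ and $\theta^2x\le0$. Here $X(0)=[0,\infty)$, while $X(\theta)=\{0\}$ for $\theta\neq0$, so condition (ii) of Theorem 1 fails. Nevertheless $S(0)=\{0\}$ and $\delta\equiv0$, and the problem is stable.

**EXAMPLE 2.** Let $g_t\equiv-1$ and $f(x,\theta)=x^2-\theta^2x^4$ on $R$. All assumptions of Theorem 1 hold except quasiconvexity of $f$. We have $S(0)=\{0\}$, but $S(\theta)=\varnothing$ for $\theta\ne0$.

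**EXAMPLE 3.** Replace $E^n$ by $\ell^2$, and let $g_t\equiv-1$ and

$$f(x,\theta)=\sum_{j\ge1}\left(\frac{x_j^2}{j^2}-\frac{2\theta x_j}{j}\right).$$

This function is continuous and is convex in $x$, and $S(0)=\{0\}$. Its value at $x=\theta(1,2,\dots,m,0,0,\dots)$ is $-m\theta^2$, so again $S(\theta)=\varnothing$ for $\theta\ne0$.

## 3. CONCLUSION

The proof of Theorem 1 in [1] has three parts. Upper semicontinuity of $S$ is taken from Dantzig, Folkman and Shapiro [3, Th. I.3.3]. Its relation to stability is taken from a remark that refers to the author's thesis. Solvability is proved by contradiction, by constructing an unbounded ray for each unsolvable problem and then taking a limit of points on these rays. The comparison with $f(x_k,\theta_k)$, and the limit passage behind (1), come from that third part. Applying them to the whole set $L_k$ makes the rays and both outside results unnecessary.

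Other treatments also handle semicontinuity and solvability separately. Hieu, Köbis, Köbis and Schmölling [5, Lemmas 6.1 and 6.2], who work with a fixed feasible set, take upper semicontinuity from Bank et al. [4, Th. 4.3.3]. They obtain solvability from a second theorem, for objectives with unique minimizers. Robinson [6] proves persistence of local minimizers, but a local minimizer of a quasiconvex function need not be global.

Trapping a connected set behind a compact boundary is a classical idea. The boundedness of the sets $L_k$ is a case of the result of Rockafellar and Wets on limits of connected sets [7, Cor. 4.12]. Thoma, Shen and He [8] use the same idea for upper semicontinuity of best response maps. Their problems are unconstrained, and a growth assumption supplies existence. Moving towards a Slater point, as in the proof of Theorem 2, is also standard; see Hogan [9]. It replaces the lemma of [1] on the interior of the feasible set.

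The simplification therefore lies in how these ideas are combined. The level defining $L_k$ is high enough for $L_k$ to contain $x_k$ and all optimal solutions, and low enough for (1) to hold. A single limit passage then gives solvability, boundedness and convergence, without a lemma, an estimate or a prior study of the optimal value. We know of no shorter complete proof. However, our account of [3] and [4] rests on how they are quoted in [1] and [5], and an argument this elementary, like Theorem 3, may be known to specialists.
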